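# On the Complexity of the Discussion-based Semantics: A Pigeonhole Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Blümel, Sauerwald, Skiba and Thimm proved that two arguments of a finite argumentation framework can be compared in polynomial time under the discussion-based semantics. Using the equivalence problem for weighted automata, they show that walks of length at most $2n-1$ suffice, where $n$ is the number of arguments. We prove their theorem by one application of the pigeonhole principle. The proof uses no automata, matrices or vector spaces, and it relies on no cited result. It gives the optimal length bound $n-1$, which can also be obtained from classical linear algebra.

## 1 Introduction

An abstract argumentation framework (AAF) [Dung, 1995] is a directed graph whose vertices are arguments and whose edges are attacks. Ranking-based semantics order the arguments of such a graph by strength. One of the first was the *discussion-based semantics* of Amgoud and Ben-Naim [2013]. It counts, for every length, the walks that end in an argument, and it compares two arguments at the first length where their counts differ.

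In a graph with cycles there are walks of every length, so the definition does not say when a comparison may stop. Blümel et al. [2026] showed that, with $n$ arguments, it may stop at length $2n-1$, and they deduced that it takes polynomial time. Their proof turns the two arguments into automata over $\mathbb{Q}$. It then applies the equivalence theory of these automata [Schützenberger, 1961; Tzeng, 1996; Kiefer, 2020], in which a short witness comes from a basis of the forward space of a difference automaton.

Shorter routes are implicit in other work. The partition of an undirected graph by walk counts was studied by Powers and Sulaiman [1982]. Closest to this paper, Fuhlbrück et al. [2024, Section 3.2 and Theorem 5.1] bound the relevant walk lengths in undirected graphs by a linear recurrence. They obtain one such recurrence from the Cayley–Hamilton theorem and another from a linear dependence among the vectors of walk counts. Both derivations carry over to directed graphs and give the bound $n-1$ for two vertices of one graph. That bound also follows from the span lemma of Jüttner and Madarasi [2023, Lemma 1] and from the zeroness test in [Kiefer, 2020, Proposition 2.2]. We therefore do not claim the bound itself as new.

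Each of these routes leaves its main step to the Cayley–Hamilton theorem or to the theory of dimension. We show that neither is needed. To exclude a late first difference $d$ between two walk counts, it is enough to have a recurrence *modulo $|d|+1$*, and such a recurrence exists by counting. Finding a relation by subtracting two colliding combinations is an old device, familiar from the Thue–Siegel lemma [Thue, 1909; Siegel, 1929]. Shifting the relation to larger lengths is taken from the recurrence argument above. What we add is their combination with a modulus chosen from the supposed counterexample.

Our contributions are as follows:

- **[Bounding Walks by Counting]** We give a pigeonhole proof that, in a directed graph with $n$ vertices, two vertices with different walk counts already differ at some length at most $n-1$. (Section 5)
- **[Complexity of Discussion-Based Semantics]** We recover the theorems of Blümel et al. that EqualWalkCount, EquivDis and StrongerDis are in **PTIME**, for all finite inputs. With $m$ edges, $O(n(n+m))$ additions and comparisons of integers with $O(n\log n)$ bits suffice. (Sections 5 and 6)

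Sections 2 to 4 fix the notation and state the three problems. Section 5 contains the counting argument, Section 6 applies it to the semantics, and Section 7 concludes.

## 2 Background and Basic Notions

We write $\mathbb{N}=\{1,2,\ldots\}$ and $\mathbb{N}_0=\mathbb{N}\cup\{0\}$. For integers, $x\equiv y \pmod q$ means that $q$ divides $x-y$. An empty sum is $0$.

A *graph* $G=(V,E)$ consists of a finite set $V$ and a relation $E\subseteq V\times V$. Thus graphs are directed, may have loops, and need not be connected. As an input, a graph is given by listing its vertices and edges. **PTIME** is the class of problems decidable in deterministic polynomial time.

A *walk of length* $i\in\mathbb{N}_0$ *ending in* $v$ is a sequence $(v_0,\ldots,v_i)$ of vertices with $v_i=v$ and $(v_{j-1},v_j)\in E$ for $1\le j\le i$. The number of these walks is denoted by $T_i(v)$.

## 3 Abstract Argumentation

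An AAF is a graph $F=(A,R)$, where $(a,b)\in R$ is read as "$a$ attacks $b$". We state the semantics of Amgoud and Ben-Naim [2013] with the sign convention of Blümel et al. [2026].

**Definition 3.1.** The *discussion count* of $x\in A$ is the sequence $\mathit{Dis}^F(x)=\langle \mathit{Dis}^F_1(x),\mathit{Dis}^F_2(x),\ldots\rangle$ given by
$$\mathit{Dis}^F_i(x)=(-1)^i\,T_i(x).$$

**Definition 3.2.** Let $a,b\in A$. We write $a\simeq^{\mathrm{dbs}}_F b$ if $\mathit{Dis}^F(a)=\mathit{Dis}^F(b)$. We write $a\succ^{\mathrm{dbs}}_F b$ if the sequences differ and $\mathit{Dis}^F_k(a)>\mathit{Dis}^F_k(b)$ at the first index $k$ where they do. We write $a\succeq^{\mathrm{dbs}}_F b$ if one of these two cases holds.

**Example 3.3.** The following AAF is taken from Blümel et al. [2026]. It has four arguments, listed with their attackers and their first walk counts.

| $x$ | attackers of $x$ | $T_0(x)$ | $T_1(x)$ | $T_2(x)$ | $T_3(x)$ |
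|---|---|---|---|---|---|
| $a$ | $b,c$ | 1 | 2 | 3 | 4 |
| $b$ | $c,d$ | 1 | 2 | 3 | 5 |
| $c$ | $c$ | 1 | 1 | 1 | 1 |
| $d$ | $a,b$ | 1 | 2 | 4 | 6 |

Here $\mathit{Dis}^F(a)=\langle-2,3,-4,\ldots\rangle$ and $\mathit{Dis}^F(b)=\langle-2,3,-5,\ldots\rangle$, so $a\succ^{\mathrm{dbs}}_F b$.

The semantics gives rise to two decision problems.

> **EquivDis**
> **Input:** An AAF $F=(A,R)$ and arguments $a,b\in A$.
> **Question:** Is $a\simeq^{\mathrm{dbs}}_F b$?

> **StrongerDis**
> **Input:** An AAF $F=(A,R)$ and arguments $a,b\in A$.
> **Question:** Is $a\succeq^{\mathrm{dbs}}_F b$?

## 4 Graph-Theoretical Perspective

The signs in Definition 3.1 do not affect where two discussion counts differ, so we first work with the numbers $T_i$ alone. Following Blümel et al., vertices $a$ and $b$ *agree on the numbers of walks* if $T_i(a)=T_i(b)$ for every $i\in\mathbb{N}$.

> **EqualWalkCount**
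> **Input:** A graph $G=(V,E)$ and vertices $a,b\in V$.
> **Question:** Is $T_i(a)=T_i(b)$ for every $i\in\mathbb{N}$?

Let $N(v)=\{u\in V\mid (u,v)\in E\}$ be the set of in-neighbours of $v$. Walk counts obey the following standard recursion.

**Proposition 4.1.** *For all $v\in V$ and $i\in\mathbb{N}_0$, we have $T_0(v)=1$ and*
$$T_{i+1}(v)=\sum_{u\in N(v)}T_i(u). \tag{1}$$

*Proof.* The only walk of length $0$ ending in $v$ is $(v)$. Deleting the last vertex is a bijection from the walks of length $i+1$ ending in $v$ to the walks of length $i$ ending in a vertex of $N(v)$. ∎

## 5 Complexity of EqualWalkCount

The next theorem is the only step that requires an idea.

**Theorem 5.1.** *Let $a,b$ be vertices of a graph with $n$ vertices that do not agree on the numbers of walks. Then the least $k$ with $T_k(a)\ne T_k(b)$ satisfies $k\le n-1$.*

*Proof.* Assume $k\ge n$. Put $d=T_k(a)-T_k(b)$ and $q=|d|+1$, so that $q\ge2$ and $d\equiv\pm1\pmod q$.

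There are $q^{n+1}$ tuples $(c_0,\ldots,c_n)$ with entries in $\{0,\ldots,q-1\}$, but only $q^n$ maps from $V$ to the residues modulo $q$. Hence two different tuples give the same map $v\mapsto\sum_j c_jT_j(v) \bmod q$. Their difference, with trailing zeros removed, is a tuple $(e_0,\ldots,e_r)$ with $r\le n$, $0<|e_r|<q$ and
$$e_0T_0(v)+\cdots+e_rT_r(v)\equiv0\pmod q\qquad\text{for all }v\in V. \tag{2}$$

By (1), summing (2) over the in-neighbours of each vertex raises the index of every $T_j$ by one. Doing this $k-r\ge0$ times gives
$$e_0T_{k-r}(v)+\cdots+e_rT_k(v)\equiv0\pmod q\qquad\text{for all }v\in V. \tag{3}$$

Subtract (3) for $v=b$ from (3) for $v=a$. Since $T_i(a)=T_i(b)$ for $0\le i<k$, what remains is $e_rd\equiv0\pmod q$. As $d\equiv\pm1$, it follows that $q$ divides $e_r$. This contradicts $0<|e_r|<q$. ∎

The choice of $q$ is what makes linear algebra unnecessary. The classical proofs first establish an exact relation among $T_0,\ldots,T_n$ that serves all pairs of vertices at once. Relation (2) has to exclude only the single value $d$. It can therefore be sought in a finite set, where counting finds it. Moreover, $d\equiv\pm1$ can be cancelled without a field or a prime modulus.

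A proof that quotes the Cayley–Hamilton theorem, or the dependence of $n+1$ vectors in $\mathbb{Q}^n$, is similarly short on the page. It is complete only together with the proof of the quoted theorem, whereas the argument above is complete as it stands.

**Example 5.2.** The bound is attained for every $n\ge2$. In the path $v_1\to v_2\to\cdots\to v_n$, we have $T_i(v_j)=1$ for $i<j$ and $T_i(v_j)=0$ otherwise. So $v_{n-1}$ and $v_n$ first differ at length $n-1$.

It remains to compute the counts up to the bound.

**Lemma 5.3.** *In a graph with $n\ge2$ vertices and $m$ edges, all values $T_i(v)$ with $i\le n-1$ can be computed by $O(n(n+m))$ assignments and additions of integers with $O(n\log n)$ bits.*

*Proof.* Start with $T_0=1$ and apply (1) in $n-1$ rounds. Each round initialises one sum per vertex and performs one addition per edge. A walk of length $i$ ending in $v$ is determined by its first $i$ vertices, so $T_i(v)\le n^i$. Hence every value and every partial sum lies between $0$ and $n^{n-1}$. ∎

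If $n=1$, then $a=b$ and all three problems have the answer Yes.

**Theorem 5.4.** *EqualWalkCount is in* **PTIME**.

*Proof.* By Theorem 5.1, it suffices to test $T_i(a)=T_i(b)$ for $1\le i\le n-1$. By Lemma 5.3, this takes polynomial time. ∎

## 6 Complexity of Discussion-Based Semantics

By Definition 3.1, for every $i\in\mathbb{N}$,
$$\mathit{Dis}^F_i(a)=\mathit{Dis}^F_i(b)\iff T_i(a)=T_i(b). \tag{4}$$
So EquivDis and EqualWalkCount have the same positive instances, and Theorem 5.4 gives the following.

**Theorem 6.1.** *EquivDis is in* **PTIME**.

The length bound transfers in the same way. In particular, we obtain the bound $2|A|-1$ of Blümel et al.

**Theorem 6.2.** *Let $F=(A,R)$ be an AAF and let $a,b\in A$ with $a\not\simeq^{\mathrm{dbs}}_F b$. Then $\mathit{Dis}^F_i(a)\ne\mathit{Dis}^F_i(b)$ for some $i$ with $1\le i\le|A|-1$.*

*Proof.* By (4), the vertices $a$ and $b$ do not agree on the numbers of walks. By Theorem 5.1, their walk counts first differ at some $k\le|A|-1$, and $k\ge1$ because $T_0=1$. Now apply (4) with $i=k$. ∎

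Definition 3.2 can thus be evaluated directly, stopping after $|A|-1$ rounds.

**Algorithm 1** (deciding StrongerDis).

```
Input:  AAF F = (A,R) and arguments a, b in A.
Output: Yes if a is at least as strong as b, and No otherwise.

for x in A:  T_0(x) := 1
for i = 1, ..., |A|-1:
    for x in A:  T_i(x) := sum of T_{i-1}(y) over all attackers y of x
    if (-1)^i T_i(a) > (-1)^i T_i(b):  return Yes
    if (-1)^i T_i(a) < (-1)^i T_i(b):  return No
return Yes
```

**Theorem 6.3.** *StrongerDis is in* **PTIME**.

*Proof.* By Proposition 4.1, round $i$ of Algorithm 1 compares $\mathit{Dis}^F_i(a)$ with $\mathit{Dis}^F_i(b)$. If the algorithm returns inside the loop, it does so at the first index where these differ, and its answer is correct by Definition 3.2. Otherwise $a\simeq^{\mathrm{dbs}}_F b$ by Theorem 6.2, so Yes is correct. The running time is that of Lemma 5.3 plus at most two comparisons per round, which is polynomial. ∎

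If the last line returns No instead, the algorithm decides the strict relation $a\succ^{\mathrm{dbs}}_F b$.

**Example 6.4.** On the AAF of Example 3.3, Algorithm 1 fills in the table column by column. The first two rounds are ties. In round $3=|A|-1$ it finds $-4>-5$ and returns Yes.

## 7 Conclusion

We have reproved that equivalence and comparison of arguments under the discussion-based semantics are decidable in polynomial time for all finite AAFs, with the optimal length bound $|A|-1$. The bound rests on recursion (1) and the pigeonhole principle. In particular, the passage to the rationals, which Blümel et al. regard as essential for their treatment of StrongerDis, can be avoided.

The proof of Theorem 5.1 never uses $T_0=1$. It therefore also applies when arbitrary integer weights on the arguments are propagated by (1). It does use that (1) is additive, so it says nothing about nonlinear rules such as that of the burden-based semantics [Amgoud and Ben-Naim, 2013].

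## References

- L. Amgoud and J. Ben-Naim. Ranking-based semantics for argumentation frameworks. In *Scalable Uncertainty Management (SUM)*, LNCS 8078, pages 134–147, 2013.
- L. Blümel, K. Sauerwald, K. Skiba and M. Thimm. On the complexity of the discussion-based semantics in abstract argumentation. In *24th International Workshop on Nonmonotonic Reasoning (NMR)*, CEUR Workshop Proceedings 4239, 2026. Preprint on arXiv, April 2026.
- P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence*, 77(2):321–357, 1995.
- F. Fuhlbrück, J. Köbler, O. Verbitsky and M. Zhukovskii. Gathering information about a graph by counting walks from a single vertex. arXiv:2409.03690, 2024.
- A. Jüttner and P. Madarasi. A graph isomorphism invariant based on neighborhood aggregation. arXiv:2301.09187, 2023.
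- S. Kiefer. Notes on equivalence and minimization of weighted automata. arXiv:2009.01217, 2020.
- D. L. Powers and M. M. Sulaiman. The walk partition and colorations of a graph. *Linear Algebra and its Applications*, 48:145–159, 1982.
- M. P. Schützenberger. On the definition of a family of automata. *Information and Control*, 4(2–3):245–270, 1961.
- C. L. Siegel. Über einige Anwendungen diophantischer Approximationen. *Abhandlungen der Preußischen Akademie der Wissenschaften, Physikalisch-mathematische Klasse*, Nr. 1, 1929.
- A. Thue. Über Annäherungswerte algebraischer Zahlen. *Journal für die reine und angewandte Mathematik*, 135:284–305, 1909.
- W.-G. Tzeng. On path equivalence of nondeterministic finite automata. *Information Processing Letters*, 58(1):43–46, 1996.
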